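\documentclass[11pt]{article}
\usepackage[paper=a4paper,textwidth=162mm,textheight=238mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\Q{\mathbb{Q}}

\title{Preemptive investment with a random regulator: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the equilibrium theorem of
A.~Nguyen Huu (\textit{Investment under uncertainty, competition and
regulation}, arXiv:1309.1844). Two risk-neutral agents compete for a project
driven by a geometric Brownian motion, and a regulator answers a joint
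application by admitting the first, the second or both, each with positive
probability. The three thresholds of the game are read from the slope of one
chord of a power function. One identity for geometric random variables then
gives both the best replies and the outcome at the preemption point. We use
the timing rules of that article, with each agent's investment date understood
as binding, and we verify the equilibrium against arbitrary randomized
stopping times.
\end{abstract}

\section{Introduction}

When two firms hold the same option to invest, the value of waiting has to be
weighed against the risk of coming second. Real option games describe this
trade-off, starting with Smets \cite{smets} and Grenadier \cite{grenadier}.
Their delicate point is the moment at which both firms want to move.
Grenadier settles it with a fair coin. Fudenberg and Tirole \cite{ft} let the
firms play a repeated game that consumes no real time, a device carried over to
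stochastic models by Thijssen \textit{et al.} \cite{thk} and Grasselli
\textit{et al.} \cite{gll}.

Nguyen Huu \cite{nh} combines the two mechanisms. The agents play the repeated
game, and if they apply in the same round a possibly biased regulator admits
one of them or both. His main result, \cite[Theorem 3.3]{nh}, describes a
Markov sub-game perfect equilibrium. As the profit level increases, the agents
first wait, then randomize, then leave the lead to the favored agent, and
finally both apply at once.

The proof in \cite{nh} quotes the existence of the first threshold from
earlier work, and obtains the next two by differentiating the mixing
probabilities and studying the sign of the derivative. It then sums geometric
series to get the payoffs, differentiates the resulting rational function, and
goes through the best replies case by case. We know of no other proof. The
general theories of Riedel and Steg \cite{rs} and Steg \cite{steg} require that
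a joint move never be better than following, see \cite[Assumption 2.2]{rs} and
\cite[(2.3)]{steg}. With a regulator this fails on a whole interval of states.

We replace these computations by two observations. First, once the payoff of
simultaneous investment is subtracted and a common positive factor is removed,
every payoff is an affine function of the chord slope $(1-x^\beta)/(1-x)$,
where $x\in(0,1)$ is the rescaled state and $\beta>1$. This slope increases
with $x$, which gives the existence, uniqueness and order of the three
thresholds at once. Second, if the opponent exercises with probability $p>0$ in
each round, then an agent who is not overtaken moves jointly with him with
conditional probability $p$, whatever his own plan. This gives the best replies
and also the even split at the first threshold. The analysis of the game thus
involves no derivative and no series. It covers all randomized stopping times
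as deviations, whereas \cite{nh} restricts attention to stationary threshold
strategies.

The model, the theorem and the mixing probabilities are due to \cite{nh}. The
indifference principle and the limit rule at the preemption point go back to
\cite{ft}. That the payoff of a deviation is a convex combination of the
payoffs from following and from exercising at once was observed by Riedel and
Steg \cite[Section 3]{rs}, and our argument for the waiting region is the usual
martingale one, compare \cite[Lemma 3.3]{steg}. Our contribution is the chord
reduction and the short verification built from these ingredients.

Section \ref{sec:model} sets out the model and derives the classical payoffs,
so that no result of \cite{nh} or \cite{gll} is needed. Section
\ref{sec:nash} contains the proof and ends with the theorem. Section
\ref{sec:singular} applies the argument to the Cournot and Stackelberg cases,
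and Section \ref{sec:comments} discusses the role of the timing rules.

\section{The model}
\label{sec:model}

\subsection{The project}

Each of two agents may invest once, at a sunk cost $K>0$. We write $i$ for an
agent and $j=3-i$ for his opponent. When $n$ agents have invested, each of them
earns the flow $D_nY_t$, where $0<D_2<D_1$. An agent who has not invested earns
nothing. Under the risk-neutral measure $\Q$,
\[
dY_t=Y_t\big((r-\delta)\,dt+\eta\,dW_t\big),\qquad Y_0=y>0,
\]
where $W$ is a Brownian motion, $r$ is the interest rate, and $\eta,\delta>0$.
We extend $\Q$ to the independent random draws of the agents and of the
regulator. Agents maximize expected discounted payoffs, and discounted
quantities are set to zero at an infinite date. Since
$\E\int_0^\infty e^{-rt}Y_t\,dt=y/\delta$, investing now in a shared market is
worth
\[
S(y):=\frac{D_2y}{\delta}-K .
\]

The convex polynomial
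$\psi(\gamma):=\frac12\eta^2\gamma(\gamma-1)+(r-\delta)\gamma-r$ satisfies
$\psi(1)=-\delta<0$. It therefore has a root $\beta>1$, and $\psi\le0$ on
$[1,\beta]$. Put $\tau(b):=\inf\{t\ge0: Y_t\ge b\}$. We use two standard facts:
for every possibly randomized stopping time $\tau$,
\begin{equation}\label{eq:mart}
\E[e^{-r\tau}Y_\tau^\gamma]\le y^\gamma\quad(1\le\gamma\le\beta),
\qquad
\E[e^{-r\tau(b)}]=(y/b)^\beta\quad(y\le b).
\end{equation}
Indeed, $e^{-rt}Y_t^\gamma$ is $y^\gamma e^{\psi(\gamma)t}$ times an exponential
martingale, so the inequality is optional stopping for a positive
supermartingale. The equality says that $\tau(b)$ is almost surely finite under
the measure with density process $e^{-rt}(Y_t/y)^\beta$. This holds because
$\log Y$ has drift $\psi'(\beta)>0$ under that measure.

\subsection{The follower and the leader}

Set
\[
Y_F:=\frac{\delta K\beta}{D_2(\beta-1)},\qquad
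\kappa:=S(Y_F)=\frac{K}{\beta-1},\qquad
m:=\beta\,\frac{D_1-D_2}{D_2},\qquad x:=\frac{y}{Y_F}.
\]
Let $F(y)$ be the value of an agent whose opponent has already invested, and
$L(y)$ the value of investing alone now when the opponent follows optimally.
These values are classical \cite{grenadier,gll}. We recall them with a
martingale proof in the manner of Beibel and Lerche \cite{bl}.

\begin{proposition}\label{prop:values}
It is optimal for a follower to invest at $\tau(Y_F)$. For $y\ge Y_F$ we have
$L=F=S$, and for $y<Y_F$,
\begin{equation}\label{eq:values}
S=\kappa(\beta x-\beta+1),\qquad F=\kappa x^\beta,\qquad
L=S+\kappa m(x-x^\beta).
\end{equation}
\end{proposition}

\begin{proof}
Let $z:=\max(y,Y_F)$ and $\gamma:=1+K/S(z)\in(1,\beta]$, so that $\gamma=\beta$
if $y\le Y_F$. The affine function $S$ is the tangent at $z$ of the convex
function $w\mapsto S(z)(w/z)^\gamma$, and so lies below it. By \eqref{eq:mart},
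\[
\E[e^{-r\tau}S(Y_\tau)]\le S(z)(y/z)^\gamma ,
\]
with equality for $\tau=\tau(Y_F)$. This gives $F$. In addition to $S$, a
leader earns the flow $(D_1-D_2)Y_t$ until $\tau(Y_F)$. For $y<Y_F$, the strong
Markov property and \eqref{eq:mart} value this flow at
$(D_1-D_2)(y-x^\beta Y_F)/\delta=\kappa m(x-x^\beta)$.
\end{proof}

\subsection{The regulator}

The regulator's draw admits agent one only, agent two only, or both, with
probabilities $q_1,q_2,q_S$ of sum one. In the notation of \cite{nh}, the
probability $q_0$ of admitting nobody is zero. Except in Section
\ref{sec:singular} all three probabilities are positive, and we label the agents
so that
\begin{equation}\label{eq:q}
q_1\ge q_2>0,\qquad q_S>0 .
\end{equation}
As in \cite[Section 3.1]{nh}, an agent who applies alone may repeat a refused
application with no loss of real time. Each attempt succeeds with probability
$q_i+q_S>0$, so he is admitted almost surely. The first move of the game
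therefore has three possible \emph{outcomes} for agent $i$. He moves alone and
gets $L$, or his opponent moves alone and he gets $F$, or the move is joint and
he gets on average
\[
S_i:=q_iL+q_jF+q_SS .
\]

\subsection{Strategies}
\label{sec:strategies}

Consider a sub-game starting at a finite stopping time at which nobody has
invested. By the strong Markov property we may condition on the past, reset the
clock to $0$ and call the current state $y$.

\begin{definition}\label{def:plan}
A \emph{plan} of agent $i$ consists of a stopping time $\tau_i$, his date, and
a round $N_i\in\N^*\cup\{\infty\}$ chosen with the information available at
that date. Both may depend on private randomization. The first move takes place
at $\tau_1\wedge\tau_2$. If the dates differ, the agent with the earlier date
moves alone. If they coincide, the agent with the earlier round moves alone,
and equal finite rounds produce a joint move.

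A \emph{Markov strategy} is given by a threshold $b$ and a measurable function
$p_i$ with values in $[0,1]$. In every sub-game it prescribes $\tau_i=\tau(b)$,
and takes for $N_i$ the first success in independent trials of probability
$p_i(Y_{\tau_i})$.
\end{definition}

Markov strategies are the pairs $(G^i,p^i)$ of \cite[Definition 2.2]{nh}, with
$G^i_t=\mathbf 1_{\{t\ge\tau_i\}}$. The rounds are those of the repeated
coordination game of \cite[Table 1]{nh}. We write $a_i$ for the probability that
agent $i$ moves alone and $a_S$ for that of a joint move.

It remains to settle the case of equal finite dates with $N_1=N_2=\infty$. For
Markov strategies this occurs at states $y$ where $p_1(y)=p_2(y)=0$. We then
use the \emph{limit rule} applied in \cite[Section 3.2.1]{nh}: the vector
$(a_1,a_2,a_S)$ is the limit as $z\downarrow y$ of the vectors generated by the
round probabilities $(p_1(z),p_2(z))$, provided these pairs are nonzero for $z$
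near $y$ and the limit exists. In all other cases, any lottery over the three
outcomes may be used. Our results hold for every such choice.

A pair of Markov strategies is a \emph{Markov sub-game perfect equilibrium} if
in no sub-game an agent can gain by switching to any other plan. After the
first move, a follower acts as in Proposition \ref{prop:values}.

\section{Optimal behavior and equilibrium}
\label{sec:nash}

\subsection{The thresholds}

\begin{lemma}\label{lem:thresholds}
There are levels $0<Y_L<Y_1\le Y_2<Y_F$ such that, for $0<y<Y_F$,
\[
S<\min(L,F),\qquad
\operatorname{sgn}(L-F)=\operatorname{sgn}(y-Y_L),\qquad
\operatorname{sgn}(S_i-F)=\operatorname{sgn}(y-Y_i).
\]
Moreover, $Y_1=Y_2$ if and only if $q_1=q_2$.
\end{lemma}

\begin{proof}
The slope $\phi(x):=(1-x^\beta)/(1-x)$ of the chord over $[x,1]$ of the strictly
convex function $u\mapsto u^\beta$ increases strictly and continuously from $1$
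to $\beta$ on $(0,1)$. By \eqref{eq:values},
\[
F-S=\kappa(1-x)(\beta-\phi)>0,\qquad L-S=\kappa m(1-x)(\phi-1)>0 .
\]
Hence
\[
p_0:=\frac{L-F}{L-S}=1-\frac{\beta-\phi}{m(\phi-1)}
\]
is a continuous increasing bijection from $(0,Y_F)$ onto $(-\infty,1)$. Since
$S_i-F=q_i(L-F)-q_S(F-S)$, we have
\begin{equation}\label{eq:signs}
L-F=(L-S)\,p_0,\qquad S_i-F=(L-S)\big((q_i+q_S)p_0-q_S\big).
\end{equation}
Define the levels by $p_0(Y_L)=0$ and $p_0(Y_i)=q_S/(q_i+q_S)$. Their order
follows from \eqref{eq:q}.
\end{proof}

\subsection{The coordination game}

Suppose that the opponent exercises in a given round with probability $p$.
Compared with following, exercising in that round brings agent $i$ the gain
\[
g_i(p):=(1-p)(L-F)+p(S_i-F).
\]

\begin{proposition}\label{prop:reply}
Suppose that $\tau_j=0$ and that agent $j$ exercises with probability $p>0$ in
each round. For every plan of agent $i$,
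\begin{equation}\label{eq:key}
a_S=p\,(a_i+a_S),
\end{equation}
and the payoff of agent $i$ is $F+(a_i+a_S)\,g_i(p)$.
\end{proposition}

\begin{proof}
As $N_j$ is almost surely finite, choosing $\tau_i>0$ has the same effect as
choosing $\tau_i=0$ and $N_i=\infty$. So assume $\tau_i=0$. For every
$n\in\N^*$ we have $\Q(N_j=n)=p\,\Q(N_j\ge n)$. Since $N_i$ is independent of
$N_j$, conditioning on $N_i$ gives $\Q(N_j=N_i)=p\,\Q(N_j\ge N_i)$, which is
\eqref{eq:key}. Substitute this in the payoff $F+a_i(L-F)+a_S(S_i-F)$.
\end{proof}

On $[Y_L,Y_1)$, define
\[
P_i:=\frac{p_0}{q_ip_0+q_S},\qquad i=1,2 .
\]
By \eqref{eq:signs}, $g_i(p)=(L-S)\big(p_0-p\,(q_jp_0+q_S)\big)$, so $P_j$ is the
root of $g_i$. For $Y_L<y<Y_1$, Lemma \ref{lem:thresholds} gives
$g_i(0)>0>g_i(1)$, and therefore $0<P_j<1$.

\subsection{The endpoint and the overall strategy}

At $Y_L$ both $P_i$ vanish, and the limit rule applies.

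\begin{lemma}\label{lem:endpoint}
Under $(P_1,P_2)$, the vector $(a_1,a_2,a_S)$ tends to $(\frac12,\frac12,0)$ as
$y\downarrow Y_L$.
\end{lemma}

\begin{proof}
As $p_0\downarrow0$, we have $P_1\to0$ and $P_1/P_2\to1$. By \eqref{eq:key},
$a_S=P_2(a_1+a_S)=P_1(a_2+a_S)$. Thus $a_S\to0$ and $a_1-a_2\to0$, while
$a_1+a_2+a_S=1$.
\end{proof}

\begin{theorem}[Nguyen Huu {\cite[Theorem 3.3]{nh}}]\label{th:main}
In the game of Section \ref{sec:model}, under \eqref{eq:q}, the strategies with
dates $\tau_1=\tau_2=\tau(Y_L)$ and round probabilities
\[
(p_1,p_2)=
\begin{cases}
(0,0)&\text{on }(0,Y_L),\\
(P_1,P_2)&\text{on }[Y_L,Y_1),\\
(1,0)&\text{on }[Y_1,Y_2),\\
(1,1)&\text{on }[Y_2,\infty)
\end{cases}
\]
form a Markov sub-game perfect equilibrium. It is played as follows.
\begin{enumerate}
\item[(i)] For $y<Y_L$, nobody moves before $Y$ reaches $Y_L$.
\item[(ii)] For $y=Y_L$, a joint move has probability zero and each agent leads
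with probability $1/2$. The other invests at $\tau(Y_F)$.
\item[(iii)] For $Y_L<y<Y_1$, agent $i$ exercises with probability
$P_i(y)\in(0,1)$ in each round, and the regulator settles a joint move. Both
expected payoffs equal $F(y)$.
\item[(iv)] For $Y_1\le y<Y_2$, agent one leads at once and agent two invests
at $\tau(Y_F)$.
\item[(v)] For $Y_2\le y<Y_F$, both apply at once and the regulator decides. An
agent who is left out invests at $\tau(Y_F)$.
\item[(vi)] For $y\ge Y_F$, both apply at once, and an agent who is left out
invests immediately afterwards.
\end{enumerate}
\end{theorem}

\begin{proof}
Let agent $j$ use the stated strategy and let agent $i$ use any plan.

Suppose first that $y\ge Y_L$. Then $\tau_j=0$, so the first move occurs now,
and agent $i$ gets at most $\max(L,F,S_i)=L$. The signs below come from Lemma
\ref{lem:thresholds}, and from $L=F=S$ when $y\ge Y_F$.
\begin{itemize}
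\item If $y=Y_L$, the stated strategies produce no joint move, by Lemma
\ref{lem:endpoint}. Both agents get $F=L$, the upper bound.
\item If $Y_L<y<Y_1$, then $g_i(P_j)=0$. By Proposition \ref{prop:reply}, every
plan yields $F$.
\item If $Y_1\le y<Y_2$, agent one gets the upper bound $L$. Since $g_2(1)<0$,
Proposition \ref{prop:reply} bounds the payoff of agent two by $F$, which he
gets by deferring.
\item If $y\ge Y_2$, then $g_i(1)\ge0$. Proposition \ref{prop:reply} bounds the
payoff by $F+g_i(1)=S_i$, which agent $i$ gets by exercising at once.
\end{itemize}
The strategies do not depend on the round, so the same argument applies after
any number of rounds in which both agents have deferred.

Suppose now that $y<Y_L$. The first move occurs at
$\theta:=\tau_i\wedge\tau(Y_L)$. If $\theta$ is finite, then $Y_\theta\le Y_L$,
and by Lemma \ref{lem:thresholds} every outcome is worth at most
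$F(Y_\theta)=\kappa(Y_\theta/Y_F)^\beta$. By \eqref{eq:mart}, agent $i$ gets at
most
\[
\E[e^{-r\theta}F(Y_\theta)]\le F(y)=\E[e^{-r\tau(Y_L)}]\,F(Y_L).
\]
The right-hand side is the payoff of the stated strategy.

This proves the equilibrium property. Statements (i)--(vi) follow from the
strategies and the payoffs just found, with Lemma \ref{lem:endpoint} for (ii)
and Proposition \ref{prop:values} for the follower.
\end{proof}

\begin{remark}
We have corrected two misprints in \cite{nh}. The first line of its formula (11)
for $L$ omits the cost $-K$, without which $L$ would jump at $Y_F$. In item (vi)
of its theorem, the inequality $y\ge Y_F$ is printed in reverse.
\end{remark}

\section{Singular cases}
\label{sec:singular}

The same verification covers the Cournot and Stackelberg competitions of
\cite[Section 4.1]{nh}.

In the Cournot case $q_S=1$, we have $S_i=S<F$ on $(0,Y_F)$. The sign rules of
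Lemma \ref{lem:thresholds} hold with $Y_1=Y_2=Y_F$, and the rest of Section
\ref{sec:nash} is unchanged. Both agents use the probability $p_0$ on
$[Y_L,Y_F)$, which is the equilibrium of \cite{gll}.

In the Stackelberg case $q_S=0$ with $q_1,q_2>0$, we have $S_i-F=q_i(L-F)$. The
sign rules hold with $Y_1=Y_2=Y_L$, and the last of the four cases in the proof
covers all $y\ge Y_L$. Since $S_i(Y_L)=F(Y_L)$, the argument for $y<Y_L$ still
applies. Both agents apply at $\tau(Y_L)$ and a possibly biased coin selects the
leader.

\section{Comments on the timing rules}
\label{sec:comments}

On $[Y_1,Y_2)$, agent two has $\tau_2=0$ and $p_2=0$. He yields to agent one in
the coordination game, but his date is binding: he would take the lead if agent
one chose a later date. This is how we read the cumulative probability $G^2$ of
\cite{nh}, where both agents are given the threshold $Y_L$. That article does
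not examine delays in real time on this interval.

Without a threat of this kind, statement (iv) can fail. Take
\[
(r,\delta,\eta,K,D_1,D_2)=(0.05,\,0.03,\,0.1,\,1400,\,4,\,1),\qquad
(q_1,q_2,q_S)=(\tfrac57,\tfrac17,\tfrac17).
\]
Then $\beta=2$ and $p_0=1-(1-x)/(6x)$, so that
$(Y_L,Y_1,Y_2,Y_F)=(12,14,21,84)$. Below $Y_F$, the process $e^{-rt}L(Y_t)$ has
drift $e^{-rt}(rK-D_1Y_t)=e^{-rt}(70-4Y_t)$, which is positive while
$Y_t\in[15,17]$. Suppose that agent two never invested as long as $Y$ stayed in
$(Y_1,Y_2)$. Starting from $y=16$, agent one would then obtain strictly more
than $L(16)$ by investing at the exit time of $(15,17)$.

The form of the threat matters little. On $[Y_1,Y_2)$ our proof uses only that
$\tau_2=0$ and that agent two defers in the first round. If strategies may
depend on the round, he can equally well exercise in every round from the second
one on. Should such a round be reached, the roles must be sustained again, and
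this is why we prefer the stationary choice $p_2=0$, which is optimal in every
round.

Finally, the limit rule is part of the definition of the game, here as in
\cite{ft,nh}, and the value $1/2$ in (ii) rests on it. The outcome rules of
\cite{rs} differ from ours when one agent has a zero round probability, and we
make no claim about that formulation.

\end{document}
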